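# Approximation Schemes for Product Framing and Pricing under Optimal Consumer Search

Claude

*Autonomous unpublished manuscript*

We study a retailer who prices products and arranges them on a sequence of pages, when each consumer decides how many pages to view. Consumers have private search costs, learn independent product values page by page, and stop optimally. Prices are posted and are not below cost. A random outside option is learned when search ends. For arbitrary value distributions and any fixed $\epsilon>0$, we give a polynomial-time algorithm whose revenue loss is at most $\epsilon$ times the first-best surplus of the same consumers with search costs divided by six. The algorithm is a polynomial-time approximation scheme (PTAS) under two further conditions. Values must satisfy a log-concavity condition, as in the logit and independent probit models. The scale of search costs must satisfy a doubling condition, as uniform and exponential distributions do.

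When page views are exogenous, we obtain a PTAS for every page-view distribution. It applies both under the log-concavity condition and for arbitrary finitely supported product values with a log-concave outside option. Under the log-concavity condition, one simple display also earns $1/16$ of the first-best surplus for every exogenous number of pages at once.

## 1. Introduction

An online retailer shows its catalog one page at a time, and most shoppers leave long before the last page. Gallego, Li, Truong and Wang (2020), henceforth GLTW, model this as *product framing*. A consumer views a random number $X$ of pages and chooses among the products on them. For the joint problem of pricing and framing, they guarantee $6/\pi^2$ of the optimal revenue. Their guarantee requires the multinomial logit (MNL) model and an $X$ that is new better than used in expectation (NBUE). Most importantly, $X$ cannot depend on what is displayed. GLTW name the endogenous choice of $X$, and its correlation with purchase behavior, as the directions for future work.

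These features change the problem. A cheap product on page ten can draw a consumer through the first nine pages, and a small price increase can stop her from searching at all. Her consideration set depends on the values she has seen. Revenue can be discontinuous in prices, and one display must serve consumers whose search depths differ by orders of magnitude. We show that the problem nevertheless admits approximation schemes.

### 1.1. Model Overview

The retailer chooses which products to show, on which pages, and at what prices. A consumer has a private cost $C(x)$ of viewing the first $x$ pages. She knows the display and the value distributions, but learns her values for products only by viewing their page. After each page she decides whether to continue. When she stops, she compares the best product she has seen with her outside option.

The model of GLTW is the case in which $C$ is zero up to a random page and infinite afterwards. We call such consumers *exogenous*. The standard model of ordered search has $C(x)=sx$ with a private rate $s$.

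### 1.2. Results and Implications for Retailers

All results assume independent values and the model of computation in Section 3. Let $U(C)$ be the first-best surplus from a consumer whose cost function $C$ is known.

- **A PTAS with endogenous page views (Theorem 3).** We compute a $(1-\epsilon)$-optimal display in polynomial time, for fixed $\epsilon$ and $\alpha$, under two assumptions. Product values have increasing failure rates and the outside option has a log-concave distribution function. The cost scale satisfies $\mathbf P[s\le t/2]\ge\alpha\,\mathbf P[s\le t]$. As a special case, this replaces $6/\pi^2$ by $1-\epsilon$ in the pricing model of GLTW, with no condition on $X$.
- **An additive scheme without those assumptions (Theorem 2).** The same algorithm always loses at most $\epsilon\,\mathbf E[U(C/6)]$.
- **One display for all consumers (Theorem 1).** Under the assumption on values alone, a greedy display earns at least $U(6C)/24$ from every consumer. It earns at least $U(C)/16$ from every exogenous consumer.
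- **Arbitrary product values (Theorem 4).** With exogenous consumers and a log-concave outside option, there is a PTAS for any finitely supported product values and any page-view distribution.

The greedy display is fast and uses no data on search behavior. The schemes are complexity results, with running times whose exponents grow very quickly in $1/\epsilon$.

The main idea is to avoid tracking what consumers do. Revenue is, up to a small discount, the difference between consumer surplus at two nearby price levels. Surplus is stable even when behavior is not. We show that a polynomial list of displays approximates surplus for all cost functions simultaneously, within a bounded range of scales. We then show that each consumer is affected by essentially one such range.

## 2. Literature Review

### 2.1. Relation to Product Framing and Consumer Search

Most guarantees for framing take prices and attention as given. Davis, Topaloglu and Williamson (2015) treat uniform page views, and Aouad and Segev (2021) give a PTAS for the MNL model. El Housni and Udwani (2023) give a logarithmic guarantee for general choice models and browsing distributions. Gao et al. (2021) and Chen, Li and Yang (2020) study consumers who stop at the first acceptable offer or when their patience ends.

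Optimal sequential search goes back to Weitzman (1979). Boodaghians et al. (2020) solve the searcher's problem under order constraints. Armstrong (2017) surveys pricing under ordered search, and Petrikaitė (2018) studies a multiproduct firm that steers search. Wang and Sahin (2018) and Derakhshan et al. (2022) optimize assortments or rankings in two-stage models, where the consideration set is formed before final utilities are learned.

Two papers are particularly close. Gravin and Tang (2018) approximate optimal page-by-page prices for identically distributed values and a common browsing cost. Their buyer stops when her latest gain falls below that cost. Chawla et al. (2026) give an approximation scheme for a seller who prices the inspections in Weitzman's model. We know of no earlier approximation scheme for choosing product prices and positions against optimally stopping consumers with private costs.

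### 2.2. Relation to Assortment Pricing

With one free page that holds every product, our problem is unit-demand pricing (Chawla, Hartline and Kleinberg 2007). Cai and Daskalakis (2015) give a PTAS for monotone hazard rates. Bowers et al. (2025) give one for arbitrary discrete values, which Theorem 4 extends to many pages.

We borrow several ideas. Discounting prices to absorb approximation errors is attributed to Nisan by Chawla, Hartline and Kleinberg (2007). Revenue is recovered from changes in surplus by Balcan, Blum and Mansour (2008) and by Chawla, Teng and Tzamos (2019). Our threshold bounds follow prophet inequalities (Samuel-Cahn 1984). Rounded additive summaries of distributions appear in Segev and Singla (2021) and Bowers et al. (2025). Shifting is due to Hochbaum and Maass (1985). The new ingredients are the prices of Section 4 and the bounds of Section 5, which hold uniformly over cost functions.

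## 3. Joint Pricing and Framing Problem with Search

There are $n$ products and $m$ pages with $p\le n$ slots each. A *display* $D$ assigns some products to distinct slots and gives them prices $r_i\ge0$. Slots may stay empty. Unit costs can be subtracted from values, in which case $r_i$ is a markup. We write $tD$ for $D$ with every price multiplied by $t$.

Product values $v_1,\dots,v_n$ and the outside option $v_0$ are independent, with $\mathbf E(v_i-v_0)^+<\infty$. Let $G$ be the distribution function of $v_0$, and define

$$\phi(u)=\mathbf E(u-v_0)^+=\int_{-\infty}^uG(y)\,dy,\qquad A_i(r)=\phi(v_i-r),\qquad Y_i=A_i(0).$$

Thus $A_i(r)$ is the consumer's expected gain from ending her search holding product $i$. She learns $v_0$ after she stops. This timing is immaterial if $v_0$ is constant or if she is exogenous. Gumbel values with a common scale give the MNL pricing model of GLTW.

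A *type* is a nondecreasing function $C:\{0,\dots,m\}\to[0,\infty]$ with $C(0)=0$. Types are drawn independently of values. Let $M_x$ be the largest $A_i(r_i)$ on the first $x$ pages, or zero if there is none. The consumer's surplus is

$$N(D,C)=\max_X\ \mathbf E[M_X-C(X)],$$

where $X$ ranges over stopping times in $\{0,\dots,m\}$. Let $R(D,C)$ be her expected payment under an optimal strategy. Our results hold however she breaks ties. The retailer seeks

$$V^{\mathsf{OPT}}=\sup_D V(D),\qquad V(D)=\mathbf E_C[R(D,C)].$$

The law of $C$ is given as a finite mixture of laws of the form $sC_0$. Here $C_0$ is a fixed type, $s\ge0$ is random, and $0\cdot\infty=\infty$. Any finite list of types has this form.

We use real arithmetic. It takes one step to evaluate $\phi$, $\mathbf P[A_i(r)\le y]$, $\mathbf E(A_i(r)-y)^+$ or the probability that $s$ lies in an interval. It also takes one step to solve a monotone equation in one variable built from these quantities.

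### 3.1. Hardness of the Problem

Exact optimization is NP-hard even with one free page (Chen et al. 2018). With search costs, a multiplicative guarantee needs some assumption. Take one page with a known cost and $v_0=0$. Positive revenue is possible exactly when the expected maximum of some $p$ of the variables $v_i^+$ exceeds that cost. Maximizing this expectation is NP-hard (see Mehta et al. 2020). So no positive ratio is achievable on all instances unless P = NP.

### 3.2. Revenue as a Difference of Surpluses

Let $U(C)$ be the maximum of $N(D,C)$ over displays with zero prices. For $\delta\in(0,1/2]$, define

$$\Delta(D,C)=N((1-\delta)D,C)-N(D,C)\ \ge 0.$$

**Lemma 1.** *For every $D$ and $C$, we have $\frac12[N(D,C)-N(3D,C)]\le R(D,C)\le U(C)$ and*

$$\delta R(D,C)\le\Delta(D,C)\le\frac{\delta}{1-\delta}R((1-\delta)D,C).$$

It therefore suffices to maximize $\mathbf E_C[\Delta(D,C)]$ and then discount all prices.

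### 3.3. Upper Bound on the Optimal Revenue

Add worthless products if needed so that $n\ge mp$. We label the products greedily. Set $c_0=0$. At step $k$, solve

$$z=c_{k-1}+\mathbf E(Y_i-z)^+$$

for each unlabelled product $i$. Give label $k$ to a product with the largest root, and call that root $c_k$. Write $d_k=c_k-c_{k-1}$ and $c(x)=c_{xp}$. We assume $c_1>0$, since otherwise no revenue is possible.

**Lemma 2.**

*(a) Every set $S$ of at most $xp$ products has $\mathbf E\max_{i\in S}Y_i\le2c(x)$. Also $c(m)\le m\,c(1)$.*

*(b) For every display, stopping time $X$ and $k\in\{0,\dots,m\}$, we have $\mathbf E[M_X-M_{\min(X,k)}]\le3\,\mathbf E[c(X);X>k]$.*

*(c) $\max_x[c(x)-C(x)]\le U(C)\le\max_x[3c(x)-C(x)]$.*

Define the *scale* of a type as

$$B(C)=\max_{0\le x\le m}[6c(x)-C(x)].$$

Lemmas 1 and 2 give

$$R(D,C)\le U(C)\le B(C)\le6\,U(C/6).\tag{1}$$

## 4. One Display for All Consumers

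### 4.1. Assumptions for Analysis of Algorithms

**Assumption A1.** *$G(t)$ and each $\mathbf P[v_i>t]$, $i\ge1$, are log-concave functions of $t$.*

**Assumption A2.** *For a constant $\alpha>0$, each component $sC_0$ of the type distribution satisfies $\mathbf P[s\le t/2]\ge\alpha\,\mathbf P[s\le t]$ for all $t\ge0$.*

A1 holds for constants and for all log-concave densities, which may differ across products. A2 holds with $\alpha=1/2$ when $s$ has a nonincreasing density on $[0,\infty)$. It also holds whenever $\mathbf P[s=0]\ge\alpha$. Exogenous consumers satisfy it with $s=0$ and $\alpha=1$. Only Theorem 3 uses A2.

### 4.2. SHARE Algorithm

The algorithm leaves the consumer half of each greedy increment.

**SHARE Algorithm:**

1. Put product $k$ in the $k$-th slot, for every $k\le mp$ with $d_k>0$.
2. Choose $r_k\ge0$ so that $\mathbf E(A_k(r_k)-c_k/2)^+=d_k/2$.

Such a price exists. The left side is continuous, is at least $d_k$ at price zero, and tends to zero as the price grows.

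**Theorem 1.** *Under A1, the display $D$ produced by* SHARE *satisfies $R(D,C)\ge U(6C)/24$ for every type $C$. If $C$ is exogenous, then $R(D,C)\ge U(C)/16$.*

We have not optimized these constants.

## 5. Approximation Scheme for Joint Pricing and Framing

### 5.1. How Far Consumers Search

A consumer may occasionally go far beyond the pages that match her scale. The next lemma shows that these excursions are worth little to her.

**Lemma 3.** *Let $X$ be optimal for type $C$ in display $D$, and let $B=B(C)$.*

*(a) $\mathbf E[C(X)]\le B$. If $B<c(1)$, then $N(D,C)=0$.*

*(b) For $T\ge B$ with $T>0$, emptying all pages with $c(x)>T$ lowers $N(D,C)$ by at most $B^2/(3T)$.*

### 5.2. A Short List of Displays

Fix $T>0$ and $\gamma=1/q$ for an integer $q\ge2$. Put $L=T/\gamma$. In this subsection the payoffs $A_i$ may be any independent nonnegative variables placed on pages. Let $\tau(x)$ be the sum of $\mathbf E(A_i-L)^+$ over the first $x$ pages. The *profile* at page $x$ consists of $\tau(x)/T$ and the numbers

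$$\mathbf P[M_x\le y],\qquad y=0,\gamma T,2\gamma T,\dots,L.$$

**Lemma 4.** *Suppose two displays both have $\mathbf E[M_m]\le T$, and their profiles differ by at most $\gamma^4$ in every coordinate at every page. Then their surpluses differ by at most $13\gamma T$ for every type. The surplus of such a display can be computed to within $5\gamma T$ in polynomial time.*

An *offer* for product $i$ is a pair of nonnegative functions of $v_i$. Price $r$ gives the offer $(A_i(r),A_i((1-\delta)r))$. A display of offers defines two stopping problems, one for each component. Its $\Delta$ is the value of the second minus the value of the first.

**Lemma 5.** *Let each product have a finite menu of offers, and let $I$ be an interval of pages. For fixed $\gamma$, we can list displays on $I$ in polynomial time with the following property. If every display on $I$ has $\mathbf E[M_m]\le T$ in both components, then for every display $D$ on $I$ some listed $D'$ satisfies*

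$$|\Delta(D,C)-\Delta(D',C)|\le26\gamma T\quad\text{for all types }C.$$

To obtain finite menus, consider $h_i(r)=\mathbf E[A_i(r)]+\mathbf E[A_i((1-\delta)r)]$. It decreases continuously from $2\mathbf E[Y_i]$ to zero. Keep one price for each positive multiple of $\gamma T/n$ in its range.

Now round each price of a display up to the menu, dropping the product if no menu price is high enough. Payoffs fall pointwise, and the $h_i$ fall by at most $\gamma T$ in total. Hence

$$\text{rounding prices changes every }\Delta(D,C)\text{ by at most }\gamma T.\tag{2}$$

### 5.3. BLOCK Algorithm

Given $\epsilon\in(0,1)$, set

$$J=\lceil36/\epsilon\rceil,\qquad\delta=1/J,\qquad K=106J^2,\qquad\gamma=K^{-J}.$$

**BLOCK Algorithm:**

1. Round each cost $C(x)$ up to a multiple of $c(1)/K$, or to $\infty$ if $C(x)>2Kc(m)$. Work with the rounded types, and ignore those with $B(C)<c(1)$.
2. For a shift $j\in\{0,\dots,J-1\}$, let $T_l=c(1)K^{j+lJ}$ for integers $l$. *Block* $l$ consists of the pages with $T_{l-1}<c(x)\le T_l$. Assign type $C$ to block $l$ if $KT_{l-1}\le B(C)<T_l/K$. Choose the shift that minimizes $\mathbf E[B(C);C\text{ unassigned}]$.
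3. For each nonempty block, build the price menus and the list of Lemma 5 with $T=2T_l$. Using the estimates of Lemma 4, select a listed display $D_l$ that maximizes $\mathbf E[\Delta(D_l,C);C\text{ assigned to }l]$. For an empty block, let $D_l$ be empty.
4. Combine the $D_l$ into one display $\bar D$, keeping only the first occurrence of each product. Output $(1-\delta)\bar D$.

**Theorem 2.** *For arbitrary independent values and every fixed $\epsilon$,* BLOCK *runs in polynomial time and*

$$V^{\mathsf{BLOCK}}\ge V^{\mathsf{OPT}}-\epsilon\,\mathbf E[U(C/6)].$$

The exponent of the running time is $(1/\epsilon)^{O(1/\epsilon)}$. Theorem 1 lets us compare the error term with the optimal revenue, which gives the main result.

**Theorem 3.** *Under A1 and A2,* BLOCK *with accuracy $\alpha^6\epsilon/24$ earns at least $(1-\epsilon)V^{\mathsf{OPT}}$. For fixed $\alpha$, joint pricing and framing under optimal search therefore has a PTAS.*

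## 6. Exogenous Page Views with Arbitrary Product Values

With heavy-tailed values, surplus can be far larger than revenue, so the error in Theorem 2 may be large. For exogenous consumers we can work at the scale of revenue instead. Let $R^*(x)$ be the optimal revenue from a consumer known to view $x$ pages.

**Theorem 4.** *Suppose that the number of pages $X$ is exogenous with an arbitrary distribution, $G$ is log-concave, and $v_1,\dots,v_n$ have arbitrary finite supports listed in the input. Then joint pricing and framing has a PTAS. Moreover, $V^{\mathsf{OPT}}\ge\kappa\,\mathbf E[R^*(X)]$ for an absolute constant $\kappa>0$.*

## 7. Conclusion and Future Work

With independent values, the retailer can price and frame almost optimally even when consumers choose how far to search. The guarantee is additive in general and multiplicative under A1 and A2. Our proofs do not cover correlated product values, prices below cost, or searching consumers who know a random outside option in advance. It also remains open whether a PTAS exists under A1 without A2, and whether the exponent can be made independent of $\epsilon$.

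## Appendix A: Collection of Proofs

The event $\{X\ge x\}$ is independent of the values on page $x$. So in a sum over viewed products, each term can be replaced by its mean without changing the expectation. We refer to this as Wald's identity.

### A.1. Proofs in Section 3

**Proof of Lemma 1.** A strategy specifies when to stop and what to buy as functions of the observed values. It can be used at any prices. Using an optimal strategy for $D$ in the display $tD$ gives

$$N(tD,C)\ge N(D,C)+(1-t)R(D,C).$$

Take $t=3$, $t=0$ and $t=1-\delta$ for the first three inequalities. For the last, apply the same bound to $(1-\delta)D$ with $t=1/(1-\delta)$. □

**Proof of Lemma 2.** The function $z-\mathbf E(Y_i-z)^+$ is increasing. The greedy choice therefore gives $\mathbf E(Y_i-c_k)^+\le d_k$ for $i\ge k$, with equality for $i=k$. Since $c_k$ is nondecreasing, it follows that

$$d_1\ge d_2\ge\cdots,\qquad\mathbf E(Y_i-c_k)^+\le d_{\min(i,k)}\quad\text{for all }i,k.\tag{3}$$

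(a) Put $k=xp$. By (3),

$$\mathbf E\max_{i\in S}Y_i\le c_k+\sum_{i\in S}d_{\min(i,k)}\le2c_k.$$

The bound on $c(m)$ follows because the $d_k$ are nonincreasing.

(b) Number the slots in page order, and let $j(i)$ be the slot of product $i$. On $\{X>k\}$,

$$M_X-M_k\le c(X)+\sum_{i\text{ on pages }k+1,\dots,X}(Y_i-c_{j(i)})^+.$$

By (3), the term for $i$ has mean at most $d_i+d_{j(i)}$. Over the first $x$ pages these means sum to at most $2c(x)$. Wald's identity completes the proof.

(c) The upper bound follows from (b) with $k=0$. For the lower bound we prove a fact that is used again below. For independent $Z_k\ge0$ and $\theta>0$,

$$\mathbf E(Z_k-\theta c_k)^+=\theta d_k\ \text{ for all }k\le h\quad\Longrightarrow\quad\mathbf E\max_{k\le h}Z_k\ge\theta c_h.\tag{4}$$

Let $\mu_k$ be the mean of the maximum of the first $k$ variables. Jensen's inequality gives $\mu_k\ge\mu_{k-1}+\mathbf E(Z_k-\mu_{k-1})^+$. The right side is nondecreasing in $\mu_{k-1}$. By induction it is at least $\theta c_{k-1}+\theta d_k$, which proves (4).

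Apply (4) with $Z_k=Y_k$ and $\theta=1$, and let the consumer view exactly $x$ pages of the greedy order. □

### A.2. Proofs in Section 4

**Proof of Theorem 1.** Let $H=\max_x[c(x)/2-C(x)]$. By (4) with $\theta=1/2$, we have $N(D,C)\ge H$.

We now bound the surplus at tripled prices. Prékopa (1973) proved that integrating a log-concave function over some of its variables leaves a log-concave function. In particular, $\phi$ is log-concave. For a displayed product $k$, define

$$\Psi(r,a)=\mathbf E(A_k(r)-e^a)^+=\int\mathbf P[v_k>y+r]\,G(y)\,\mathbf 1\{\ln\phi(y)>a\}\,dy.$$

Under A1 the integrand is log-concave in $(y,r,a)$, so $\Psi$ is log-concave. Along the line $(tr_k,\ \ln c_k-t\ln2)$, it equals $d_k$ at $t=0$ and $d_k/2$ at $t=1$. At $t=3$ it is therefore at most $d_k/8$. That is,

$$\mathbf E(A_k(3r_k)-c_k/8)^+\le d_k/8.$$

In the display $3D$, we have $M_x\le c(x)/8+\sum_k(A_k(3r_k)-c_k/8)^+$, where the sum is over the first $x$ pages. Wald's identity gives $\mathbf E[M_X]\le\mathbf E[c(X)]/4$ for every stopping time. Hence

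$$N(3D,C)\le\max_x[c(x)/4-C(x)]\le H/2.$$

Lemma 1 now yields $R(D,C)\ge H/4$. By Lemma 2(c), $H=\frac16\max_x[3c(x)-6C(x)]\ge U(6C)/6$.

If $C$ is exogenous with $x$ pages, then $H=c(x)/2$, and $U(C)\le2c(x)$ by Lemma 2(a). □

### A.3. Proofs in Section 5

**Proof of Lemma 3.** Let $Z=C(X)$, which is finite almost surely, and let $g(t)=\mathbf E(Z-t)^+$. By the definition of $B$, we have $6c(X)\le Z+B$.

Fix $t\ge0$ and let $k$ be the last page with $C(k)\le t$. Then $\{X>k\}=\{Z>t\}$. Since $X$ is at least as good as $\min(X,k)$, Lemma 2(b) gives

$$g(t)\le\mathbf E[Z-C(k);X>k]\le3\,\mathbf E[c(X);X>k]\le\tfrac12g(t)+\tfrac12(t+B)\mathbf P[Z>t].$$

Thus $g(t)\le(t+B)\mathbf P[Z>t]$, and in particular $\mathbf E[Z]=g(0)\le B$. The right derivative of $g$ is $-\mathbf P[Z>t]$. So $(t+B)g(t)$ is nonincreasing, and

$$(t+B)\,g(t)\le B^2.\tag{5}$$

If $N(D,C)>0$, the consumer always views page 1. Then $6c(1)\le\mathbf E[Z]+B\le2B$, which completes (a).

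For (b), let $k$ be the last page with $c(k)\le T$, and stop at $\min(X,k)$. On $\{X>k\}$ we have $Z+B>6T$, so

$$3c(X)\le(Z+B)/2\le Z+B-3T.$$

By Lemma 2(b) and (5), the loss is at most $g(3T-B)\le B^2/(3T)$. □

**Proof of Lemma 4.** Fix a type $C$.

*Step 1: few stopping points.* An optimal $X$ has $\mathbf E[C(X)]\le T$, so $\mathbf P[C(X)>L]\le\gamma$. Let $k$ be the last page with $C(k)\le L$. The event $\{X>k\}$ is independent of later pages. Stopping by page $k$ therefore loses at most $\gamma T$.

For each $y=0,\gamma T,\dots,L$, take the last page with cost at most $y$. Call the distinct pages obtained $x_0<\dots<x_h$, where $h\le q^2$. Rounding the stopping time up to one of these pages adds at most $\gamma T$ to its cost. Restricting it to these pages thus loses at most $2\gamma T$ in total.

*Step 2: rounded payoffs.* Let $Q_x$ be $\min(M_x,L)$ rounded up to a multiple of $\gamma T$. Let $E_i=(A_i-L)^+$. By Markov's inequality, some $E_i$ is positive with probability at most $\gamma$. Counting only outcomes in which exactly one is positive gives $(1-\gamma)\tau(m)\le T$. So $\tau(m)\le2T$.

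The sum of the viewed $E_i$ exceeds their maximum by at most

$$\sum_iE_i\,\mathbf 1\{E_j>0\text{ for some }j\ne i\},$$

which has mean at most $2\gamma T$. By Wald's identity, $\mathbf E[M_X]$ is within $3\gamma T$ of $\mathbf E[Q_X+\tau(X)]$ for every stopping time. So $N$ is within $5\gamma T$ of

$$\tilde N=\max_{X\in\{x_0,\dots,x_h\}}\mathbf E[Q_X+\tau(X)-C(X)].$$

The process $Q$ is a finite Markov chain, so backward recursion computes $\tilde N$.

*Step 3: comparison.* Use primes for the second display. Replacing $\tau'$ by $\tau$ changes $\tilde N'$ by at most $\gamma^4T$, so we make this replacement.

Let $Z_j$ be the truncated and rounded maximum on pages $x_{j-1}+1,\dots,x_j$, with $x_{-1}=0$. Let $F_j$ and $S_j$ be the distribution functions of $Z_j$ and $Q_{x_j}$. Then $S_j=S_{j-1}F_j$, with $S_{-1}=1$ on $[0,L]$. The value functions satisfy

$$V_j(y)=\max\{y+\tau(x_j)-C(x_j),\ \mathbf EV_{j+1}(\max(y,Z_{j+1}))\},$$

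with the second option absent for $j=h$. They are nondecreasing and 1-Lipschitz. Put $e_j=|V_j-V_j'|$, so that $e_h=0$. Then

$$e_{j-1}(y)\le\mathbf E\,e_j(\max(y,Z_j))+\int_y^L|F_j-F_j'|.$$

The right side with $j=0$ and $y=0$ also bounds $|\tilde N-\tilde N'|$.

Average over $y$ distributed as $Q_{x_{j-1}}$. The integral becomes $\int_0^LS_{j-1}|F_j-F_j'|$. This is at most $2\gamma^4L$, because

$$S_{j-1}(F_j-F_j')=(S_j-S_j')+(S_{j-1}'-S_{j-1})F_j'.$$

Summing over $j$ and restoring $\tau'$ gives

$$|\tilde N-\tilde N'|\le2(q^2+1)\gamma^4L+\gamma^4T\le3\gamma T.$$

Together with Step 2, this proves the bound $13\gamma T$. □

**Proof of Lemma 5.** Put $\zeta=\gamma^4$. For each component $A$ of an offer, record $\mathbf E(A-L)^+/T$ and the numbers $-\ln\mathbf P[A\le y]$ for the grid points $y$. Cap each number at $4/\zeta$, and round it down to a multiple of $\zeta/(4n)$. This gives a vector with $2(q^2+2)$ coordinates.

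Under the hypothesis, the sum of these vectors over the first $x$ pages determines both profiles at $x$ to within $\zeta/4$. Indeed, the rounding errors total at most $\zeta/4$. If a logarithm was capped, the true probability and its estimate are both at most $e^{-4/\zeta}\le\zeta/4$. The coordinates $\mathbf E(A-L)^+/T$ are at most 1 and are never capped.

Each profile coordinate of $D$ is monotone in $x$ and lies in $[0,2]$. Mark pages $x-1$ and $x$ whenever the integer part of some coordinate divided by $\zeta/2$ changes between them. Also mark the last page of $I$ and the page preceding $I$. This marks $O(q^6)$ pages. Two consecutive marks are either adjacent, or no coordinate changes by more than $\zeta/2$ between them.

The algorithm tries every set of that many marks. The marks cut $I$ into segments. A dynamic program processes the products one at a time. It either omits a product or puts it in a segment with a chosen offer. The state records the number of products and the sum of the vectors in each segment. States that exceed a segment's capacity are discarded.

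There are $(n/\gamma)^{O(q^8)}$ states. Keep one assignment for each reachable state. For each final state, list a display obtained by placing the products arbitrarily within their segments.

For the marks of $D$, some listed $D'$ has the same state as $D$. Their profiles are within $\zeta/2$ at the marks. By monotonicity, they are within $\zeta$ at every page. Apply Lemma 4 to both components. □

**Proof of Theorem 2.** *Rounding the types.* Let $C'$ be the rounded version of $C$. Then $B(C')\le B(C)$. We claim that for every display

$$0\le N(D,C)-N(D,C')\le2B(C)/K.\tag{6}$$

If $B(C)<c(1)$, both surpluses vanish by Lemma 3(a). Otherwise, rounding finite costs adds at most $c(1)/K\le B(C)/K$. An optimal search reaches a cost above $2Kc(m)$ with probability at most $B(C)/(2Kc(m))$. By independence and Lemma 2(a), stopping before that loses at most $2c(m)$ times this probability. This proves (6).

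Each rounded cost takes $O(K^2m)$ values and is monotone in $s$. So each component $sC_0$ produces $O(K^2m^2)$ rounded types, corresponding to intervals of $s$. In Step 3 of BLOCK, Lemma 2(a) shows that every display on block $l$ has $\mathbf E[M_m]\le2T_l$. The hypothesis of Lemma 5 therefore holds, and each menu has at most $2n/\gamma$ prices. The running time is polynomial.

Until the last paragraph, all types are rounded. Fix any display $D^*$.

*Assigned types.* For a display $D$, let $D|_l$ keep only the products in block $l$. Let $C$ be assigned to $l$, and write $B=B(C)$.

Deleting a set of products lowers surplus by at most the expected maximum of their $Y_i$. For products that fit in earlier blocks, this is at most $2T_{l-1}\le2B/K$. By Lemma 3(b), emptying later blocks costs at most $B^2/(3T_l)\le B/K$. Hence, at any prices,

$$0\le N(D,C)-N(D|_l,C)\le3B/K.\tag{7}$$

In particular, $\Delta(D^*|_l,C)\ge\Delta(D^*,C)-3B/K$.

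The products deleted from $D_l$ in Step 4 all appear in earlier blocks. Together with (7), this puts $N(\bar D,C)-N(D_l,C)$ in $[-2B/K,\,3B/K]$, and the same holds at discounted prices. So

$$\Delta(\bar D,C)\ge\Delta(D_l,C)-5B/K.$$

In Step 3 we have $\gamma T=2T_{l-1}\le2B/K$. By (2) and Lemma 5, some listed display has $\Delta$ within $27\gamma T$ of that of $D^*|_l$, for every type. Each estimate of $\Delta$ has error at most $10\gamma T$. Averaged over the types assigned to $l$, the choice $D_l$ therefore loses at most $47\gamma T\le94B/K$ relative to $D^*|_l$. Adding the three losses gives

$$\mathbf E[\Delta(\bar D,C)-\Delta(D^*,C);\ C\text{ assigned}]\ge-\frac{102}{K}\,\mathbf E[B(C)].$$

*Other types.* Ignored types have $\Delta=0$ in every display. Each remaining type is unassigned for exactly two of the $J$ shifts. So the chosen shift has $\mathbf E[B(C);C\text{ unassigned}]\le2\mathbf E[B(C)]/J$. For an unassigned type, $\Delta(\bar D,C)\ge0$, while $\Delta(D^*,C)\le2\delta B(C)$ by Lemma 1 and (1).

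*Conclusion.* Return to the original types. By (6), this changes $\Delta$ by at most $2B(C)/K$ for each of $\bar D$ and $D^*$. Thus

$$\mathbf E[\Delta(\bar D,C)]\ge\mathbf E[\Delta(D^*,C)]-\Big(\frac{106}{K}+\frac{4\delta}{J}\Big)\mathbf E[B(C)]\ge\delta\Big(V(D^*)-\frac5J\,\mathbf E[B(C)]\Big).$$

Lemma 1 and (1) now give

$$V^{\mathsf{BLOCK}}\ge V(D^*)-\frac6J\,\mathbf E[B(C)]\ge V(D^*)-\epsilon\,\mathbf E[U(C/6)].$$

Take the supremum over $D^*$. □

**Proof of Theorem 3.** Let $f\ge0$ be nonincreasing on $[0,\infty)$. Each nonempty set $\{f>y\}$ is an interval starting at zero. Integrating A2 over these sets gives $\mathbf E f(2s)\ge\alpha\,\mathbf Ef(s)$.

First-best surplus is nonincreasing in costs. Applying the inequality six times, and then Theorem 1, gives

$$\alpha^6\,\mathbf E[U(C/6)]\le\mathbf E[U(64C/6)]\le\mathbf E[U(6C)]\le24\,V^{\mathsf{OPT}}.$$

Substitute this into Theorem 2. □

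### A.4. Proofs in Section 6

For a set $S$ of priced products, write $\Delta(S)$ for the value of $\Delta$ when the consumer views exactly $S$. Call $S$ *$T$-bounded* if $|S|\le xp$ for some $x$ with $eR^*(x)\le T$. Let $\sigma$ be the largest support size.

**Lemma 6.** *Let $S$ be $T$-bounded.*

*(a) $\Delta(S)\le\delta T$, and $\mathbf P[\max_{i\in S}Y_i\ge y]\le T/y$ for $y>0$.*

*(b) If $E$ is $T_0$-bounded and disjoint from $S$, with $0<T_0\le T$, then $|\Delta(S\cup E)-\Delta(S)|\le2\sqrt{T_0T}$.*

*Proof.* (a) The first bound follows from Lemma 1. For the second, choose $u$ with $\phi(u)=y$, and let $r^*$ maximize $rG(u-r)$. Optimality and log-concavity give

$$G(u-r)\le G(u-r^*)\,e^{1-r/r^*}.$$

Integrating over $r\ge0$ yields $y\le e\,r^*G(u-r^*)$. Pricing all of $S$ just below $r^*$ then shows that $R^*(x)\ge(y/e)\,\mathbf P[\max_{i\in S}Y_i\ge y]$.

(b) Let $F_S$ and $F_S^\delta$ be the distribution functions of the best payoff in $S$ before and after discounting. Define $F_E$ and $F_E^\delta$ likewise. Then

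$$\Delta(S\cup E)=\int_0^\infty F_E(F_S-F_S^\delta)+\int_0^\infty F_S^\delta(F_E-F_E^\delta).$$

The second integral lies in $[0,T_0]$. By (a), $1-F_E(y)\le T_0/y$. So for any $y_0>0$, the first integral lies between $\Delta(S)-y_0-T_0T/y_0$ and $\Delta(S)$. Take $y_0=\sqrt{T_0T}$. □

**Lemma 7.** *Let $I$ be an interval of pages and let $T\ge\max_i\mathbf E[Y_i]/\sigma$. For fixed $\gamma$, we can list displays on $I$ in polynomial time with the following property. If every set that fits on $I$ is $T$-bounded, then every display on $I$ has a listed display whose $\Delta$ is within $O(\gamma T)$ of its own for all exogenous types.*

*Proof.* Use the price menus behind (2), which have $O(\sigma n/\gamma)$ entries. Write an offer as $(A_i,A_i+g_i)$, where $g_i\ge0$. With $L=T/\gamma$, replace it by

$$(\min(A_i,L),\ \min(A_i,L)+g_i).$$

Fix a $T$-bounded priced set. Call product $i$ *high* if $A_i+g_i>L$. By Lemma 6(a), some product is high with probability at most $\gamma$.

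Consider the realized difference between the maxima of the two components. The replacement leaves it unchanged when at most one product is high. Otherwise, both before and after the replacement, it lies between zero and the sum of $g_i$ over high products. By independence, $\Delta$ changes by at most $\gamma\Sigma$, where $\Sigma=\sum_i\mathbf E[g_i;i\text{ high}]$.

If $i$ is the only high product, the original difference is at least $g_i-L$. Therefore $(1-\gamma)\Sigma\le\Delta+\gamma L\le2T$, and $\Sigma\le4T$.

The new offers have expected maxima at most $L+\Sigma\le3L$. Apply Lemma 5 with $3L$ and $\gamma^2$ in place of $T$ and $\gamma$. The total error is $O(\gamma T)$. □

**Proof of Theorem 4.** Since supports are finite, $\Delta(S)$ can be computed exactly as a finite sum.

*Estimating the scale.* Let $\mu=\max_i\mathbf E[Y_i]>0$. Applying Lemma 6(a) to each support point of a single product gives $\mu/\sigma\le eR^*(x)$. Also $R^*(x)\le n\mu$.

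Run Lemma 7 on the first $x$ pages, with $\delta=1/4$ and a small constant $\gamma$. Do this for every $T$ of the form $2^k\mu/\sigma$, $k\ge0$, up to $2en\mu$. Let $\rho(x)$ be the largest value of $3\Delta$ found using at most $x$ pages.

By Lemma 1, some priced set of at most $xp$ products earns at least $\rho(x)$. One trial has $eR^*(x)\le T\le2eR^*(x)$, and it shows that $\rho(x)\ge R^*(x)/2$. Hence $\Gamma=2e\rho$ is nondecreasing and

$$eR^*(x)\le\Gamma(x)\le2eR^*(x).$$

*The scheme.* For an integer $J\ge2$, take $\delta=1/J$, $K=J^4$ and $\gamma=K^{-J}$. Run Steps 2–4 of BLOCK with $\Gamma$ in place of $c$, and with $\Gamma(x)$ as the scale of a consumer who views $x$ pages. In Step 3, use Lemma 7 with $T=T_l$ and exact values of $\Delta$.

A consumer assigned to block $l$ sees no later block. By Lemma 6(b), deleting earlier blocks or repeated products changes her $\Delta$ by at most

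$$2\sqrt{T_{l-1}\Gamma(x)}\le2\Gamma(x)/J^2.$$

The list error is $O(\gamma T_l)=O(\Gamma(x)/K)$. Unassigned consumers carry at most $2/J$ of $\mathbf E[\Gamma(X)]$, and they have $\Delta\le\delta\Gamma(x)$.

As in the proof of Theorem 2, the total loss in expected $\Delta$ is $O(J^{-2})\,\mathbf E[\Gamma(X)]$. By Lemma 1, the output earns at least

$$V^{\mathsf{OPT}}-O(1/J)\,\mathbf E[\Gamma(X)].\tag{8}$$

*A lower bound on the optimum.* Let $b=(48e)^2$. Class $l$ consists of the pages with $b^l\le\Gamma(x)<b^{l+1}$. Keep the classes of one parity, chosen to carry at least half of $\mathbf E[\Gamma(X)]$. Process the nonempty ones in increasing order.

Let $x$ be the first page of the current class. Let $k$ be the last page of the previous retained class, or zero if there is none. Any set of at most $kp$ products is $\Gamma(x)/b$-bounded.

Take a priced set of at most $xp$ products that earns at least $\rho(x)$. With $\delta=1/2$, it has $\Delta\ge\Gamma(x)/(4e)$. Delete its products that are already displayed. Delete at most $kp$ more, so that the rest fit on pages $k+1,\dots,x$, and place them there. Leave the remaining pages of the class empty.

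A consumer in this class sees the set with two deletions and with the earlier products added. Three applications of Lemma 6(b) leave her with

$$\Delta\ge\frac{\Gamma(x)}{4e}-\frac{6\Gamma(x)}{\sqrt b}=\frac{\Gamma(x)}{8e}.$$

By Lemma 1, halving all prices earns at least this amount from her. Since $\Gamma$ varies by a factor of at most $b$ within a class,

$$V^{\mathsf{OPT}}\ge\frac{\mathbf E[\Gamma(X)]}{16eb}\ge\frac{\mathbf E[R^*(X)]}{16b}.$$

This proves the second claim. Substituting it into (8), with $J$ a large constant multiple of $1/\epsilon$, proves the first. □
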